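\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Bounding the Frequency of Pointwise Products of Eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the dimensions in which the product of two Laplace eigenfunctions of frequency at most $\Lambda$ must keep most of its energy at frequencies $O(\Lambda)$. A principle of this kind was conjectured by Cloninger in the analysis of reference set maximum mean discrepancy. It was known for real-analytic metrics, and for smooth metrics only up to an additive error that can exceed the product itself. We prove it on every smooth closed surface, and we disprove it in every dimension $d\ge3$. For suitable smooth metrics on $S^d$, there are products with almost all of their energy above $\Lambda(\log\Lambda)^c$ when $d=3$, and above $\Lambda^{1+c}$ when $d\ge4$. On every smooth closed manifold, most of the energy lies at frequencies $O(\Lambda^2)$.
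\end{abstract}

\section{Introduction}

The goal of this paper is to decide when a pointwise product of low frequency eigenfunctions is again of low frequency. This is the main conjecture of Cloninger \cite{clo}, who met it in two sample testing. There the squared kernel maximum mean discrepancy (MMD) of two data sets is the average of a function $(\sum_k c_k\Psi_k)^2$, where the $\Psi_k$ are eigenfunctions of the kernel, and this average is replaced by a weighted sum over a few reference points. Such a quadrature is reliable only at low frequencies, so one has to know where the energy of each product $\Psi_k\Psi_{k'}$ lies. The evidence given in \cite{clo}, based on \cite{cs}, is that the ratio $\|e^{t\Delta}(\Psi_k\Psi_{k'})\|/\|\Psi_k\Psi_{k'}\|$ stays large.

The conjecture is informal in \cite{clo}. We study it on a smooth closed connected Riemannian manifold $(M,g)$ of dimension $d$, in the following form. Let $\phi,\psi$ be real nonconstant functions with
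\[
-\Delta\phi=\lambda^2\phi,\qquad -\Delta\psi=\mu^2\psi,\qquad \Lambda=(\lambda^2+\mu^2)^{1/2}.
\]
We call $\lambda,\mu$ their frequencies. Write $\|\cdot\|$ for the $L^2$ norm and $\Pi_\Theta$ for the projection onto frequencies at most $\Theta$. The question is whether for each $\varepsilon>0$ there is an $A=A(M,g,\varepsilon)$ such that
\begin{equation}\label{conj}
\|(I-\Pi_{A\Lambda})(\phi\psi)\|\le\varepsilon\|\phi\psi\|\qquad\text{for all }\phi,\psi .
\end{equation}
Equivalently, the diffusion ratio $\|e^{t\Delta}(\phi\psi)\|/\|\phi\psi\|$ should tend to $1$ uniformly as $t\Lambda^2\to0$.

The difficulty is that a product can be exponentially smaller than its factors, as $\re z_1^n\cdot\re z_2^n$ is on $S^3\subset\C^2$. For smooth metrics and normalized eigenfunctions, the known estimates \cite{lss,wy,wxz} bound the high frequency part of $\phi\psi$ by $O(\Lambda^{-N})$ for every $N$, which says nothing about such products. For real-analytic metrics the triple product coefficients decay exponentially \cite{sa,ze}. Charron and Pagano \cite{cp}, in the work closest to ours, show that this decay sets in at frequency $C\Lambda$, and combine it with a lower bound for $\|\phi\psi\|$ to capture $99\%$ of the energy. This route is specific to analytic metrics; see \cite{gs} for a converse to the exponential decay. The transfer of energy to lower frequencies is studied in \cite{st}.

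We show that, for smooth metrics, the answer depends on the dimension.
\begin{itemize}
\item If $d=2$, then $\|\nabla^k(\phi\psi)\|\le C_k\Lambda^k\|\phi\psi\|$ for every $k$, so \eqref{conj} holds (Theorem \ref{thm:surf}).
\item If $d\ge3$, then \eqref{conj} fails for some metrics arbitrarily close to the round metric of $S^d$. Almost all of the energy can lie above $\Lambda(\log\Lambda)^c$ if $d=3$, and above $\Lambda^{1+c}$ if $d\ge4$ (Theorem \ref{thm:neg}).
\item In every dimension, $\|\nabla(\phi\psi)\|\le C\Lambda^2\|\phi\psi\|$, so \eqref{conj} holds with $A\Lambda^2$ in place of $A\Lambda$ (Theorem \ref{thm:all}).
\end{itemize}

Qualitatively, the obstruction is visible in the harmonic functions $e^{ax_1}\cos(ax_2)$ and $e^{-ax_1}\cos(ax_3)$. Their growth cancels in the product and their oscillation does not. What has to be decided is whether two eigenfunctions can have such steep opposite slopes, with $a\gg\Lambda$, at the very place where their product is largest. Section \ref{bounds} limits these slopes by studying $\phi(x)\psi(y)$ near the diagonal. Section \ref{escape} reduces the counterexample to finding a profile of growth with an infinite slope, and Section \ref{examples} constructs the profiles.

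Several of the tools are classical: Almgren's frequency function \cite{gl}, Carleman estimates and complex WKB solutions \cite{ho}, the Ishii--Lions doubling of variables \cite{il}, and transversality for eigenfunctions \cite{uh}. Our profiles are relatives of Safonov's non-Lipschitz solutions of nondivergence equations \cite{saf}. The same division between $d=2$ and higher dimensions was recently found for Yau's nodal upper bound \cite{oa1,oa2}. We claim no novelty for the general scheme of building an approximate eigenfunction from local waves under an exponential envelope and then changing the coefficients to make it exact; compare \cite{ho,oa2}. The new ingredients of the counterexample are the singular profiles and a correction that makes two eigenfunctions exact for the same metric.

\section{Diffusion Bounds for Pointwise Products}\label{bounds}

In this section constants depend only on $(M,g)$ and on displayed subscripts. Note that $\Lambda\ge c>0$. Besides interior elliptic estimates and unique continuation, we use the Donnelly--Fefferman bound \cite{df}: for every ball $B$ of radius $r$,
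\begin{equation}\label{DF}
\|\phi\|_{L^2(B)}\ge e^{-C_r\lambda}\|\phi\|_\infty .
\end{equation}

\begin{theorem}\label{thm:all}
In every dimension, $\|\nabla(\phi\psi)\|\le C\Lambda^2\|\phi\psi\|$.
\end{theorem}

\begin{proof}
The function $F(x,y,s)=\phi(x)\psi(y)e^{\Lambda s}$ is harmonic on $M\times M\times\R$. The distance $\rho$ to the diagonal $\{(x,x,0)\}$ satisfies $\rho^2=\frac12\dist(x,y)^2+s^2$. For a small constant $r_0$ and $0<r\le r_0$, put
\[
H(r)=\int_{\rho=r}F^2,\qquad D(r)=\int_{\rho<r}|\nabla F|^2=\int_{\rho=r}FF_\rho,\qquad N(r)=\frac{rD(r)}{H(r)} .
\]
Identify $T_yM$ with $T_xM$ by parallel transport. Then $\nabla_y\rho=-\nabla_x\rho$, and up to $O(\rho)$ the Hessian of $\rho^2/2$ is the form $(a,b,c)\mapsto\frac12|a-b|^2+c^2$. Hence
\begin{equation}\label{Hprime}
H'=2D+(d/r+O(1))H,
\end{equation}
and $H$ is increasing. Rellich's identity for the field $\nabla(\rho^2/2)$ gives
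\[
rD'=2r\int_{\rho=r}F_\rho^2+d\,D-\int_{\rho<r}F_s^2+2\int_{\rho<r}\langle\nabla_xF,\nabla_yF\rangle+O(rD).
\]
Since $2F_s^2=\Lambda\partial_s(F^2)$, the divergence theorem gives $\int_{\rho<r}F_s^2\le\Lambda H$.

For the last integral we use that $F$ is a product, so that $F\nabla_x\nabla_yF=\nabla_xF\otimes\nabla_yF$. The field $F\cdot(\nabla_yF,\nabla_xF,0)$ therefore has divergence $4\langle\nabla_xF,\nabla_yF\rangle+O(|F||\nabla F|)$. Its normal component on $\{\rho=r\}$ is $-FF_\rho+\Lambda F^2\partial_s\rho$. Also $\int_{\rho<r}|F||\nabla F|\le rD+H$. Thus
\[
4\int_{\rho<r}\langle\nabla_xF,\nabla_yF\rangle=-D+O(rD+\Lambda H).
\]
Combining these formulas with $\int_{\rho=r}F_\rho^2\ge D^2/H$, we obtain
\begin{equation}\label{Nprime}
N'\ge\frac{N}{2r}-CN-C\Lambda,\qquad\text{so}\qquad \big(e^{Cr}r^{-1/2}N\big)'\ge-C'\Lambda r^{-1/2}.
\end{equation}
By \eqref{DF} and the monotonicity of $H$, we have $H(r_0)\le e^{C\Lambda}H(r_0/2)$. By \eqref{Hprime}, $N\le C\Lambda$ at some point of $[r_0/2,r_0]$. Integrating \eqref{Nprime} yields $N(r)\le C\Lambda\sqrt r$ for $r\le r_0/2$.

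Now take $r=\varepsilon^2\Lambda^{-2}$ with $\varepsilon$ small. Then $N\le C\varepsilon$ on $(0,2r]$ and $H(2r)\le CH(r)$. Let $S(x)$ be the supremum of $|\nabla F|$ on the ball of radius $r$ about $(x,x,0)$. Interior estimates give the first inequality below, and the mean value theorem gives the last:
\[
r^2\int_MS^2\le Cr^{1-d}D(2r)\le C\varepsilon r^{-d}H(r)\le C\varepsilon\int_M\big(\phi^2\psi^2+r^2S^2\big).
\]
For a small fixed $\varepsilon$ this implies $r\|S\|\le\|\phi\psi\|$. Finally, $|\nabla(\phi\psi)|\le2S$.
\end{proof}

On a surface, the logarithm of an eigenfunction is almost subharmonic wherever its slope is almost constant. The next lemma makes this precise.

\begin{lemma}\label{lem:mean}
Let $d=2$, let $\sigma>0$ be small, and let $0<\ell\le\sigma$, $\tau\ge\sigma^{-3}$ and $k=\lambda\ell/\tau\le1$. Fix a point $x_0$ with $\phi(x_0)\ne0$, an orthonormal frame at $x_0$, and a sign. Suppose that $G$ is $4$-Lipschitz and
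\[
|\phi(\exp_{x_0}\ell a)|\le|\phi(x_0)|\,e^{\tau(\pm a_1+\sigma G(a))}\qquad\text{for }|a|\le2 .
\]
Then the mean of $G\big((1+k^2)^{-1/2}\cos\vartheta,\sin\vartheta\big)$ over $\vartheta\in[0,2\pi]$ is at least $-C\sigma^{1/8}$.
\end{lemma}

\begin{proof}
We use the coordinates $a$ and the metric $\ell^{-2}g$, which is Euclidean up to $O(\sigma^2)$ with all derivatives. The function $f=\phi/\phi(x_0)$ solves $\Delta f+\tau^2k^2f=0$. Put $\rho^2=(1+k^2)a_1^2+a_2^2$. Let $h$ solve $h_{11}+(1+k^2)h_{22}=0$ in $\{\rho<1\}$ with boundary values $G$. The mean in question is $h(0)$.

Let $\varepsilon=\sigma^{1/4}$. Poisson's formula gives $|h-G|\le C\sqrt\varepsilon$ for $\rho\ge1-4\varepsilon$, and $|\partial^jh|\le C_j\varepsilon^{-j}$ for $\rho\le1-\varepsilon$ and $j\ge1$. On $\{\rho\le1-\varepsilon\}$ define
\[
\Phi=\pm a_1+\sigma\big(h-\sqrt\varepsilon\,\rho^2\big).
\]
Its derivatives of orders one to four are bounded, and $\nabla\Phi=(\pm1,0)+O(\sigma/\varepsilon)$. Let $e$ be a unit field orthogonal to $\nabla\Phi$, and put $b=\nabla^2\Phi(e,e)$. Then
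\begin{equation}\label{pseudo}
\nabla^2\Phi(\nabla\Phi,\nabla\Phi)+(k^2+|\nabla\Phi|^2)b\le-4\sigma\sqrt\varepsilon+C\sigma^2\varepsilon^{-3}\le-\sigma^2 .
\end{equation}
Write $e^{-\tau\Phi}(\Delta+\tau^2k^2)e^{\tau\Phi}=S+A$, with $S=\Delta+\tau^2(k^2+|\nabla\Phi|^2)$ and $A=\tau(2\nabla\Phi\cdot\nabla+\Delta\Phi)$. For real $w\in C_c^\infty(\{\rho<1-\varepsilon\})$, integration by parts gives
\begin{align*}
2\langle Sw,Aw\rangle&=-4\tau\int\nabla^2\Phi(\nabla w,\nabla w)-4\tau^3\int\nabla^2\Phi(\nabla\Phi,\nabla\Phi)w^2+O(\tau\|w\|^2),\\
\int b|\nabla w|^2&=\tau^2\int b\,(k^2+|\nabla\Phi|^2)w^2+O\big(\|w\|\|Sw\|+\|w\|\|\nabla w\|\big).
\end{align*}
Moreover $\nabla^2\Phi(\nabla w,\nabla w)=b|\nabla w|^2+O(|\nabla w||\nabla\Phi\cdot\nabla w|)$, and
\[
\|\nabla w\|\le C\tau\|w\|+\tau^{-1}\|Sw\|,\qquad \tau\|\nabla\Phi\cdot\nabla w\|\le\|Aw\|+C\tau\|w\| .
\]
The resulting errors in $2\langle Sw,Aw\rangle$ total at most $\|Sw\|^2+\|Aw\|^2+C\tau^2\|w\|^2$. So \eqref{pseudo} gives
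\[
\|(S+A)w\|^2\ge(4\sigma^2\tau^3-C\tau^2)\|w\|^2\ge\|w\|^2 .
\]
Apply this to $w=\chi e^{-\tau\Phi}f$, where $\chi=1$ for $\rho\le1-3\varepsilon$ and $\chi=0$ for $\rho\ge1-2\varepsilon$. Interior estimates on balls of radius $1/\tau$ give
\[
e^{-\tau\sigma h(0)}=|f(0)|e^{-\tau\Phi(0)}\le\tau^C\sup_{1-4\varepsilon\le\rho\le1-\varepsilon}|f|e^{-\tau\Phi}\le\tau^Ce^{C\tau\sigma\sqrt\varepsilon}.
\]
Take logarithms and use $\tau\ge\sigma^{-3}$.
\end{proof}

\begin{theorem}\label{thm:surf}
If $d=2$, then $\|\nabla^k(\phi\psi)\|\le C_k\Lambda^k\|\phi\psi\|$ for every $k\ge1$.
\end{theorem}

\begin{proof}
We choose a small constant $r_0$ and a large constant $R$, and then a large constant $A$. Put $T=A\Lambda$ and $\beta=1/40$. Define a concave function $\omega$ on $[0,r_0]$ by
\[
\omega(0)=0,\qquad\omega'(r)=2-r^\beta+(1+Tr)^{-\beta}\in[1,3].
\]
Fix $z\in M$. Let $(x_0,y_0)$ maximize
\[
\Psi(x,y)=|\phi(x)\psi(y)|\,e^{-T\omega(\dist(x,y))}\,(1+T\dist(x,z))^{-2}
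\]
subject to $\dist(x,y)\le r_0$, and put $r=\dist(x_0,y_0)$. We claim that $r\le R/T$.

By \eqref{DF}, some $x,y\in B(z,r_0/8)$ satisfy
\[
\Psi(x,y)\ge e^{-C_{r_0}\Lambda-T\omega(r_0/4)}(1+T)^{-2}\|\phi\|_\infty\|\psi\|_\infty .
\]
Since $\omega'\ge1$, this excludes $r\ge r_0/2$ when $A$ is large.

Suppose that $R/T<r<r_0/2$, and set
\[
\sigma=\big(r+(Tr)^{-1}\big)^{1/4},\qquad \ell=r\sigma,\qquad \tau=T\omega'(r)\ell,\qquad\theta=-r\omega''(r)/\omega'(r).
\]
Then $\sigma\le(r_0+1/R)^{1/4}$, $\tau\ge\sigma^{-3}$ and $c\sigma^{1/10}\le\theta\le1$. No constant in this part of the argument depends on $r_0$, $R$ or $A$. Take frames at $x_0,y_0$ that are parallel along the geodesic joining them, with first vector pointing from $y_0$ to $x_0$. Let $x=\exp_{x_0}\ell a$ and $y=\exp_{y_0}\ell b$, with $|a|,|b|\le2$. Then $\dist(x,y)=r|(1,0)+\sigma(a-b)|+O(r^3)$. As $r\le\sigma^4$ and $r^2|\omega'''|\le C$, Taylor's formula gives
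\[
T\omega(\dist(x,y))-T\omega(r)=\tau\big(a_1-b_1+\sigma Q(a,b)+O(\sigma^2)\big),
\]
where $Q(a,b)=\frac12(a_2-b_2)^2-\frac\theta2(a_1-b_1)^2$. Define $G_1,G_2$, with values in $[-\infty,\infty)$, by
\[
|\phi(x)|=|\phi(x_0)|e^{\tau(a_1+\sigma G_1(a))},\qquad|\psi(y)|=|\psi(y_0)|e^{\tau(-b_1+\sigma G_2(b))}.
\]
The last factor of $\Psi$ changes by a factor at most $(1+2\tau)^2\le e^{C\tau\sigma^2}$. Maximality therefore gives
\begin{equation}\label{two}
G_1(a)+G_2(b)\le Q(a,b)+C\sigma .
\end{equation}
Replace $G_2$ by $\inf_a(Q+C\sigma-G_1)$, and then $G_1$ by $\inf_b(Q+C\sigma-G_2)$. The new functions are finite, $4$-Lipschitz and no smaller than the old ones, and they still satisfy \eqref{two}. Lemma \ref{lem:mean} applies to both, with parameters $k_1,k_2\le\Lambda/T\le1$. We traverse the two ellipses in opposite directions:
\[
a=\big((1+k_1^2)^{-1/2}\cos\vartheta,\sin\vartheta\big),\qquad b=\big(-(1+k_2^2)^{-1/2}\cos\vartheta,\sin\vartheta\big).
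\]
Then $Q\le-\theta\cos^2\vartheta$, and averaging \eqref{two} gives $\theta\le C\sigma^{1/8}$. For small $r_0$ and large $R$, this contradicts $\theta\ge c\sigma^{1/10}$. The claim is proved.

By maximality and the claim, $|\phi|\le C|\phi(x_0)|$ and $|\psi|\le C|\psi(y_0)|$ on $B=B(x_0,4R/T)$. It follows that
\[
|\phi(x_0)\psi(y_0)|^2\le CT^2\int_B\phi^2\psi^2 .
\]
Indeed, if no such $C$ existed, rescaling by $T$ and passing to a limit would give two nonzero solutions of Helmholtz equations in a disc whose product vanishes identically, contrary to unique continuation. Interior estimates on $B(z,1/T)$ now give
\[
|\nabla^k(\phi\psi)(z)|^2\le C_kT^{2k}\max\Psi^2\le C_kT^{2k}\int_M\frac{T^2\,\phi(x)^2\psi(x)^2}{(1+T\dist(x,z))^4}\,dx .
\]
Integrating in $z$ completes the proof.
\end{proof}

By Jensen's inequality for the spectral measure of $\phi\psi$, the diffusion ratio is therefore at least $e^{-Ct\Lambda^2}$ on a surface, and at least $e^{-Ct\Lambda^4}$ in every dimension. The powers of $\Lambda$ in Theorem \ref{thm:surf} are attained on the flat torus.

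\section{Escape of Pointwise Product Energy}\label{escape}

We now show that Theorem \ref{thm:surf} has no analogue in any higher dimension.

\begin{theorem}\label{thm:neg}
For each $d\ge3$ there is a $c>0$ with the following property. Put $\Theta(\lambda)=\lambda(\log\lambda)^c$ if $d=3$, and $\Theta(\lambda)=\lambda^{1+c}$ if $d\ge4$. Every $C^\infty$ neighborhood of the round metric on $S^d$ contains a metric with real eigenfunctions $\phi_j,\psi_j$, $j\ge1$, whose eigenvalues are simple, whose frequencies satisfy $j<\lambda_j<\mu_j<\lambda_j+2$, and for which
\[
\|\Pi_{\Theta(\lambda_j)}(\phi_j\psi_j)\|<\lambda_j^{-j}\,\|\phi_j\psi_j\| .
\]
\end{theorem}

In particular, the diffusion ratio at time $t=\varepsilon\lambda_j^{-2}$ tends to zero for every fixed $\varepsilon>0$.

We regard $S^d$ as a subset of $\C^2\times\R^{d-3}$, with complex coordinates $z_1,z_2$ and round metric $g_0$. Let $\iota$ exchange $z_1$ and $z_2$, and let $\Gamma_i$ be the circle $\{|z_i|=1\}$. Put $Z=\Gamma_1\cup\Gamma_2\cup\Sigma$, where $\Sigma$ is a closed submanifold of positive codimension, supplied by Lemma \ref{lem:profile} below. Fix a smooth metric $g$ that is round near $Z$ and satisfies $|g-g_0|\le1/100$. For a large integer $n$, put
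\[
\lambda^2=n(n+d-1),\qquad\mu^2=(n+1)(n+d),\qquad K=n^\gamma .
\]
The first two are the eigenvalues of $z_1^n$ and $z_2^{n+1}$ for $g_0$.

Below, $N$ is an arbitrarily large order of accuracy, fixed before $n\to\infty$. Multiplicative constants may depend on $g$, on $N$ and on the number of derivatives. Exponents written $C$ depend only on $d$, and exponents written $C_k$ only on $d$ and $k$. The constant $\gamma>0$ is small compared with the reciprocals of the finitely many exponents $C$ that we attach to $K$.

Call a function $u$ \emph{admissible at $x$} if there are a vector $p$, a symmetric form $H$ and a unit vector $e\perp p$, with $|p|,|H|\le K$, such that
\begin{align}
u(\exp_xy)&\ge u(x)+p\cdot y+\tfrac12H(y,y)-K|y|^3\qquad(|y|\le1/K),\label{touch}\\
H(p,p)&+(1+|p|^2)H(e,e)\ge1/K .\label{adm}
\end{align}
Condition \eqref{adm} is the reverse of \eqref{pseudo}. It allows a localized wave to fit under $e^{nu}$.

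\begin{lemma}\label{lem:wave}
Let $u$ be admissible at $x$, and put $\xi=(\lambda^2/n^2+|p|^2)^{1/2}e$ and $\zeta=p+i\xi$. For large $n$ there is a function $W$ of the form
\[
W(\exp_xy)=b(y)e^{n\Phi(y)},\qquad\Phi(y)=u(x)+\zeta\cdot y+\tfrac12B(y,y),\qquad|B|\le K^C,
\]
where $b$ is supported in $\{|y|\le n^{-2/5}\}$, $b(0)=1$ and $\nabla^kb=O(n^{k/2})$. On that ball $e^{n\Phi}=O(e^{nu})$, and
\begin{equation}\label{resid}
|\nabla^k(\Delta+\lambda^2)W|\le n^{-N}e^{nu}\qquad(k\le N).
\end{equation}
The same holds with $\mu$ in place of $\lambda$.
\end{lemma}

\begin{proof}
We first find a complex symmetric $B$ with $B\zeta=0$, $|B|\le K^C$ and $\re B\le H-K^{-C}I$.

If $|p|\ge K^{-5}$, let $R=H-sI$, where $s=(H(p,p)+H(\xi,\xi))/|\zeta|^2\ge K^{-4}$. Since $R(p,p)+R(\xi,\xi)=0$, there is a real symmetric $S$ with $S\xi=Rp$, $Sp=-R\xi$ and $|S|\le K^C$. Take $B=R+iS$.

If $|p|<K^{-5}$, then $H(e,e)\ge1/(2K)$, and so $H+K^{7/2}(I-ee^T)\ge I/(4K)$. Let $Qy=y-\zeta\,(e\cdot y)/(e\cdot\zeta)$, so that $Q\zeta=0$ and $Q=I-ee^T+O(|p|)$. Take $B=-K^{7/2}Q^TQ$.

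By \eqref{touch}, on the ball $|y|\le n^{-2/5}$ we have
\begin{equation}\label{gauss}
n\re\Phi\le nu+1-nK^{-C}|y|^2 .
\end{equation}
Since $\zeta\cdot\zeta=-\lambda^2/n^2$ and $B\zeta=0$, the eikonal equation $g(\nabla\Phi,\nabla\Phi)=-\lambda^2/n^2$ holds up to $O(|y|^2)$. The operator $\zeta\cdot\nabla$ maps homogeneous polynomials of degree $k+1$ onto those of degree $k$. So we can add a polynomial $\Phi_1=O(|y|^3)$ to $\Phi$ to solve the eikonal equation to any order $m$ at $0$. In the same way we solve the transport equations
\[
2\nabla(\Phi+\Phi_1)\cdot\nabla a_l+\Delta(\Phi+\Phi_1)\,a_l=-\Delta a_{l-1},\qquad 0\le l\le m,
\]
to order $m$ by polynomials, with $a_{-1}=0$, $a_0(0)=1$ and $a_l(0)=0$ for $l>0$.

After dilating $y$ by a fixed power of $K$ and normalizing $|\zeta|$ to $1$, all data of these recursions are bounded. Hence the coefficients of degree $k$ are $O(K^{Ck})$ in $\Phi_1$ and $O(K^{C(k+l)})$ in $a_l$. Put $b=\chi(n^{2/5}y)e^{n\Phi_1}\sum_ln^{-l}a_l$, where $\chi$ is a cutoff in the unit ball equal to $1$ near $0$. Since $n|y|^3\le n^{-1/5}$, the bounds on $b$ hold. The Taylor and truncation errors satisfy \eqref{resid} when $m$ is large. The cutoff errors do so by \eqref{gauss}.
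\end{proof}

Consider functions $u,v$ on $S^d$ that depend on $n$. We call them \emph{envelopes of steepness $P_n$} if the following hold for large $n$.
\begin{itemize}
\item[(E1)] The function $u$ is $K$-Lipschitz and $u\ge\log|z_1|$. Outside any fixed neighborhood of $\Gamma_1$, the difference $u-\log|z_1|$ is eventually bounded below by a positive constant. Wherever $u>\log|z_1|$, the function $u$ is admissible, with $e$ at an angle at most $1/10$ from the $z_1$-plane in $\R^{d+1}$. The same holds for $v$, with $z_2$ and $\Gamma_2$.
\item[(E2)] The set $\{u+v\ge\max(u+v)-1/K\}$ avoids a fixed neighborhood of $\Gamma_1\cup\Gamma_2$. On this set, the vector $p$ belonging to $u$ satisfies $|p|\ge P_n$.
\end{itemize}

\begin{lemma}\label{lem:real}
Let $u,v$ be envelopes of steepness $P_n$, and fix $j$. For large $n$ there is a smooth metric $\tilde g$, round near $Z$ and with $\|\tilde g-g\|_{C^j}\le n^{-j}$, that has real eigenfunctions $\phi,\psi$ of frequencies $\lambda,\mu$ satisfying
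\[
\|\Pi_{nP_n/2}(\phi\psi)\|\le n^{-j}\|\phi\psi\| .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: approximate eigenfunctions.} Take an $n^{-3}$-net of $S^d$ with $O(n^{3d})$ points. At a net point $x$ with $u>\log|z_1|$, let $W_x$ be the wave of Lemma \ref{lem:wave}. At the other net points let $W_x=\chi_1z_1^n$. Here $\chi_1$ is a fixed cutoff, equal to $1$ near $\Gamma_1$, supported in the neighborhood of (E2) and in the set where $g$ is round. By (E1), this function also satisfies \eqref{resid}. Define $W_x'$ in the same way from $v$, $\mu$ and $z_2^{n+1}$. Put
\[
\phi_0=\sum_x\re(c_xW_x),\qquad\psi_0=\sum_x\re(c_x'W_x'),\qquad J=e^{-2n(u+v)}|\phi_0\psi_0|\,|d\phi_0\wedge d\psi_0|,
\]
where the coefficients are independent and uniform in the unit disc. We always have $|\nabla^k\phi_0|\le n^{C_k}e^{nu}$ and $|\nabla^k\psi_0|\le n^{C_k}e^{nv}$.

Fix a point of $S^d$, and let $W,W'$ be the waves of a nearest net point, with coefficients $c,c'$. At the fixed point, $|W|\ge e^{nu}/2$ and $|W'|\ge e^{nv}/2$. The covectors $\im(dW/W)$ and $\im(dW'/W')$ have length at least $n/2$, and by (E1) the angle between them lies in $[\pi/3,2\pi/3]$. Write $cW/|W|=a+ib$ and $c'W'/|W'|=a'+ib'$, and condition on all other coefficients. Then $\phi_0\psi_0\,d\phi_0\wedge d\psi_0$ is a polynomial of degree four in $a,b,a',b'$. Its coefficient of $aba'b'$ is
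\[
|W|^2|W'|^2\,\im(dW/W)\wedge\im(dW'/W').
\]
On a fixed convex body, a real polynomial of degree at most four with a coefficient of modulus at least $1$ has modulus at most $t$ only on a set of measure $O(t^{1/4})$ \cite{cw}. So $\mathbb P(J\le t)=O(t^{1/4})$. By Fubini's theorem we can fix the coefficients so that
\[
\Omega=\{J\ge n^{-12d},\ \dist(\cdot,Z)\ge n^{-12d}\}
\]
has a complement of volume $O(n^{-3d})$.

\emph{Step 2: moving the errors next to $\Omega$.} Since $J$ is $n^C$-Lipschitz, there is a smooth $0\le\chi\le1$, equal to $1$ on $\Omega$, with $|\nabla^k\chi|\le n^{C_k}$, on whose support $J$ and $\dist(\cdot,Z)$ are at least $n^{-12d}/2$. The H\"older and Sobolev inequalities give $\int_{\Omega^c}h^2=O(n^{-6})\|h\|_{H^1}^2$. Therefore
\begin{equation}\label{coerc}
\int\big(|\nabla h|^2+n^4\chi h^2\big)\ge\tfrac12n^4\|h\|^2\qquad(h\in H^1).
\end{equation}
We can thus solve $(-\Delta-\lambda^2+n^4\chi)\phi_1=(\Delta+\lambda^2)\phi_0$. Testing with $e^{-2nu}\phi_1$ shows that $h=e^{-nu}\phi_1$ satisfies
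\[
\int|\nabla h|^2+\big(n^4\chi-\lambda^2-n^2|\nabla u|^2\big)h^2=\int h\,e^{-nu}(\Delta+\lambda^2)\phi_0 .
\]
By \eqref{coerc} and \eqref{resid}, $\|h\|\le n^{C-N}$. Interior estimates on balls of radius $n^{-C}$ give $|\nabla^k\phi_1|\le n^{C_k-N}e^{nu}$ for $k\le N$. Construct $\psi_1$ in the same way, and put $\phi=\phi_0+\phi_1$ and $\psi=\psi_0+\psi_1$. Then
\[
(\Delta+\lambda^2)\phi=n^4\chi\phi_1,\qquad(\Delta+\mu^2)\psi=n^4\chi\psi_1 .
\]

\emph{Step 3: correcting the metric.} On the support of $\chi$, the lower bound for $J$ gives $|\phi|\ge n^{-C}e^{nu}$ and $|\psi|\ge n^{-C}e^{nv}$. It also shows that $X_1=\nabla\phi/\phi$ and $X_2=\nabla\psi/\psi$ satisfy $|X_1\wedge X_2|\ge n^{-C}$. Near that support define
\[
\varepsilon_1=\frac{n^4\chi\phi_1}{\lambda^2\phi},\qquad\varepsilon_2=\frac{n^4\chi\psi_1}{\mu^2\psi},\qquad m=\frac{\lambda^2\varepsilon_2-\mu^2\varepsilon_1}{\mu^2-\lambda^2}.
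\]
Let $Y$ be the field in the plane spanned by $X_1,X_2$ with $Y\cdot X_i=-m-\varepsilon_i$. Define an endomorphism $S$ of this plane by $SX_1=\lambda^2Y$ and $SX_2=\mu^2Y$. The choice of $m$ makes $S$ symmetric.

Put $\varrho=1+m-\dv Y$. Let $A$ equal $I+S$ on the plane, and let it be the positive scalar on the orthogonal complement for which $\det A=\varrho^{d-2}$. This is possible because $d\ge3$. We have
\[
\dv(A\nabla\phi)+\lambda^2\varrho\phi=\lambda^2\phi\,(\varepsilon_1+Y\cdot X_1+\dv Y+\varrho-1)=0,
\]
and likewise $\dv(A\nabla\psi)+\mu^2\varrho\psi=0$. Both $A$ and $\varrho$ extend smoothly by $I$ and $1$ outside the support of $\chi$.

The metric $\tilde g=\varrho\,g(A^{-1}\cdot,\cdot)$ has volume density $\varrho$ with respect to $g$, and its Laplacian is $\varrho^{-1}\dv(A\nabla\,\cdot)$. So $\phi$ and $\psi$ are exact eigenfunctions of $\tilde g$. Also $\tilde g=g$ near $Z$, and $\|\tilde g-g\|_{C^k}\le n^{C_k-N}$ for $k\le N-2$.

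\emph{Step 4: the spectrum of the product.} Put $E=e^{n\max(u+v)}$. Most of the ball of radius $n^{-2}$ about a maximum point of $u+v$ lies in $\Omega$. Hence
\begin{equation}\label{lower}
\|\phi\psi\|\ge n^{-C}E .
\end{equation}
Up to an error $n^{C-N}E$, the function $\phi\psi$ is a combination, with bounded coefficients, of $O(n^{6d})$ functions $W_xW'_{x'}$, $W_x\overline{W'_{x'}}$ and their conjugates. Let $h$ be one of them. Let $f$ be a normalized eigenfunction of $\tilde g$ of frequency $\theta\le nP_n/2$. By Weyl's bound there are at most $n^C$ orthonormal choices of $f$. In view of \eqref{lower}, it suffices to show that $\int hf=O(n^{-l/4}E)$ for any prescribed $l$, once $N$ is large.

If $u+v\le\max(u+v)-n^{-1/2}$ on the support of $h$, this is immediate. Otherwise take a point $y_0$ of the support where this inequality fails. By (E2), both factors come from Lemma \ref{lem:wave}, so $x$ and $x'$ are within $n^{-2/5}$ of $y_0$. Then $x$ lies in the set of (E2), and $|p|\ge P_n$.

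Transport all vectors to $y_0$, and add the bounds \eqref{touch} for $u$ at $x$ and for $v$ at $x'$. For $|y|=n^{-1/5}$ this gives
\[
\max(u+v)\ge(u+v)(\exp_{y_0}y)\ge\max(u+v)+(p+p')\cdot y-K^Cn^{-2/5}.
\]
Hence $p+p'=o(1)$. Up to conjugation we can thus write $h=be^{n\Phi}$, where on the support
\[
\nabla^kb=O(n^{k/2}),\qquad e^{n\Phi}=O(E),\qquad\nabla\Phi=i(\xi\pm\xi')+o(1),
\]
and all derivatives of $\Phi$ are $O(K^C)$. The angle condition in (E1) gives $|\xi\pm\xi'|\ge\frac34|\xi|\ge\frac34(1+P_n^2)^{1/2}$. So $q=n^2\tilde g(\nabla\Phi,\nabla\Phi)+\theta^2$ satisfies $|q|\ge n^2/4$. With all operators taken for $\tilde g$,
\[
(\Delta+\theta^2)\big(e^{n\Phi}b/q\big)=e^{n\Phi}(b+Rb),\qquad Rb=(2n\nabla\Phi\cdot\nabla+n\Delta\Phi+\Delta)(b/q).
\]
The left side is orthogonal to $f$. Each application of $R$ gains a factor $K^Cn^{-1/2}\le n^{-1/4}$ in the bounds for $b$ and its derivatives. Iterating $l$ times uses finitely many derivatives of $\tilde g$, which are bounded when $N$ is large. Therefore $\int hf=(-1)^l\int e^{n\Phi}(R^lb)f=O(n^{-l/4}E)$.
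\end{proof}

To obtain infinitely many pairs for one metric, we need each pair to survive later perturbations. This holds when its eigenvalues are simple.

\begin{lemma}\label{lem:simple}
Let $d\ge3$, and let $\phi,\psi$ be eigenfunctions of a metric $g$ with distinct positive frequencies $\lambda,\mu$. Every $C^\infty$ neighborhood of $(g,\phi,\psi)$ contains such a triple, with the same frequencies and the same metric near $Z$, for which both eigenvalues are simple.
\end{lemma}

\begin{proof}
Among such triples in a given open neighborhood, take one with the least sum of the two multiplicities, and call it $(g,\phi,\psi)$. Let $E_\lambda,E_\mu$ be the eigenspaces. Suppose, say, that $f\in E_\lambda$ is not a multiple of $\phi$. For $a,b\in E_\lambda$, the derivative of $\int(\nabla a\cdot\nabla b-\lambda^2ab)$ along a variation $k$ of the metric is $-\int\langle k,T(a,b)\rangle$, where
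\[
T(a,b)=da\,db-\tfrac14\Delta(ab)\,g
\]
and $da\,db$ is the symmetric product. The same formula holds for $E_\mu$.

We claim that if $sT(f,f)=T(\phi,a)+T(\psi,b)$ with $s\in\{0,1\}$, $a\in E_\lambda$ and $b\in E_\mu$, then $s=0$ and $a=b=0$. With $h=sf^2-\phi a-\psi b$, the relation reads
\[
s\,df^2-d\phi\,da-d\psi\,db=\tfrac14(\Delta h)g .
\]
Evaluating it on a unit vector in $\ker d\phi\cap\ker d\psi$ gives $\Delta h\ge0$. So $h$ is constant and the left side vanishes. Its trace is then $\lambda^2h+(\lambda^2-\mu^2)\psi b=0$. Since $\psi$ has a zero, $h=0$. By unique continuation $b=0$, and so $\phi a=sf^2$. If $s=0$, then $a=0$. If $s=1$, then $df^2=d\phi\,d(f^2/\phi)$ wherever $\phi\ne0$, which says that $d(f/\phi)=0$. By unique continuation $f$ is then a multiple of $\phi$. This proves the claim.

By the claim, the map
\[
k\mapsto\Big(\int\langle k,T(\phi,\cdot)\rangle,\ \int\langle k,T(\psi,\cdot)\rangle,\ \int\langle k,T(f,f)\rangle\Big)\in E_\lambda^*\times E_\mu^*\times\R
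\]
is onto on some finite dimensional space $\mathcal K$ of smooth tensors vanishing near $Z$. By the Fredholm alternative,
\[
(k,\phi',\psi')\mapsto\big((\Delta_{g+k}+\lambda^2)\phi',(\Delta_{g+k}+\mu^2)\psi'\big)
\]
is a submersion from $\mathcal K\times H^2\times H^2$ to $L^2\times L^2$ at $(0,\phi,\psi)$. Its zero set therefore contains a curve whose initial metric variation $k$ has image $(0,0,1)$ under the first map. Near the start of this curve neither multiplicity increases. The multiplicity of $\lambda^2$ drops, since otherwise the first variation would vanish on all of $E_\lambda$. This contradicts minimality.
\end{proof}

It remains to produce steep envelopes. For a function $U$ and a unit vector $e\perp\nabla U$, write
\[
\cM(U,e)=\nabla^2U(\nabla U,\nabla U)+(1+|\nabla U|^2)\nabla^2U(e,e),
\]
and put $U_0=\frac\delta2(|z_1|^2-|z_2|^2)$. The following lemma concerns the round metric. It is proved in Section \ref{examples}.

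\begin{lemma}\label{lem:profile}
For each $d\ge3$ there are $\delta>0$, $0<\beta<1/4$, a nonempty closed submanifold $\Sigma$ fixed pointwise by $\iota$, and a continuous function $U$ on $S^d$ with the properties below. Here $r=\dist(\cdot,\Sigma)$, $P(r)=(\log(10/r))^\beta$ if $d=3$, and $P(r)=r^{-\beta}$ if $d\ge4$.
\begin{itemize}
\item[(U1)] $U+U\circ\iota\le0$, $U=0$ on $\Sigma$, $U=U_0$ near $\Gamma_1$, and $U-\delta/2-\log|z_1|\ge c\dist(\cdot,\Gamma_1)^2$.
\item[(U2)] Off $\Sigma$, $U$ is smooth, apart from a crease when $d=3$, on which derivatives are taken from one side. It satisfies \eqref{touch} with its own gradient and Hessian and with $Cr^{-3}$ in place of $K$. Also $|\nabla U|+r|\nabla^2U|\le CP(r)$, and $|\nabla U|\ge cP(r)$ near $\Sigma$.
\item[(U3)] At each point off $\Sigma$ there is a unit $e\perp\nabla U$, at an angle at most $1/20$ from the $z_1$-plane, with $\cM(U,e)\ge c\dist(\cdot,\Gamma_1)^2$.
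\item[(U4)] For $o\in\Sigma$ and small $\epsilon$, $\max_{B(o,\epsilon)}U\ge c\epsilon P(\epsilon)$. There is a smooth curve through $o$, normal to $\Sigma$, on both halves of which $U\ge crP(r)/\log(1/r)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Let $\cG_0$ be the set of smooth metrics that are round near $Z$ and satisfy $\|g-g_0\|_{C^2}<\eta$. For $g\in\cG_0$, the tensor $g-g_0$ is $O(\eta\dist(\cdot,Z)^2)$ and its derivative is $O(\eta\dist(\cdot,Z))$. Passing from $g_0$ to $g$, and renormalizing $e$, therefore changes $\cM(U,e)$ by at most
\[
C\eta(1+|\nabla U|^2)\big(\dist(\cdot,Z)^2|\nabla^2U|+\dist(\cdot,Z)|\nabla U|\big)\le C\eta\dist(\cdot,\Gamma_1)^2 .
\]
Here we used that $rP(r)^3$ is bounded and that $\nabla U=0$ on $\Gamma_1$. Fix $\eta\le1/100$ so small that (U3) holds for every $g\in\cG_0$, with a smaller $c$.

Let $g\in\cG_0$ and $\epsilon=n^{-\gamma/10}$. Using closed balls of the round metric, define
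\[
U^\epsilon(x)=\max_{B(x,\epsilon)}U,\qquad u=\max\big(\log|z_1|,\ U^\epsilon-\delta/2-\epsilon\big),\qquad v=u\circ\iota .
\]
By (U1),
\begin{equation}\label{sand}
U^\epsilon-\delta/2-\epsilon\le u\le U^\epsilon-\delta/2 .
\end{equation}
We show that $u,v$ are envelopes of steepness $cP(\epsilon)$.

Let the maximum defining $U^\epsilon(x)$ be attained at $y$. Then $r(y)\ge\epsilon^2$. Indeed, otherwise $U(y)\le C\epsilon^2P(\epsilon^2)<\epsilon^{3/2}$, and some $o\in\Sigma$ is within $\epsilon+\epsilon^2$ of $x$. Consider the two points at distance $\epsilon^{4/3}$ from $o$ on the curve of (U4). One of them has squared distance at most $\epsilon^2+O(\epsilon^{8/3})$ from $x$, so it is within $O(\epsilon^{5/3})$ of a point of $B(x,\epsilon)$. By (U2) and (U4), $U>\epsilon^{3/2}$ at that point, a contradiction.

Let $O$ be a rotation with $Ox=y$ that moves every point by at most $\epsilon$. Then $U^\epsilon\ge U\circ O$, with equality at $x$. In particular $U^\epsilon$ is $CP(\epsilon^2)$-Lipschitz. Within $2\epsilon$ of $\Gamma_1$ we have $U^\epsilon\le\delta/2$ and $\log|z_1|>-\epsilon$, so $u=\log|z_1|$ there. Hence $u(x)>\log|z_1(x)|$ implies $\dist(y,\Gamma_1)\ge\epsilon$. For large $n$ the rotated metric $O_*g$ belongs to $\cG_0$. Properties (U2) and (U3) at $y$, for this metric, show that $u$ is admissible at $x$, since $K=\epsilon^{-10}$. The rest of (E1) follows from (U1), \eqref{sand} and the $\iota$-invariance of $\cG_0$.

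Next let $x$ be in the set of (E2). By (U4) and \eqref{sand}, $U^\epsilon(x)+U^\epsilon(\iota x)\ge c\epsilon P(\epsilon)$. If $r(x)\ge2\epsilon$, then (U1) and (U2) bound the same sum by $C\epsilon P(r(x))$. So either $r(x)<2\epsilon$ or $P(r(x))\ge cP(\epsilon)$. In both cases $x$ tends to $\Sigma$ as $n\to\infty$, and $|\nabla U(y)|\ge cP(\epsilon)$ by (U2). This proves (E2).

Choose the exponent in $\Theta$ smaller than $\beta\gamma/10$. Then $\Theta(\lambda)=o(nP(\epsilon))$. Let $\cG$ be the closure of $\cG_0$ in $C^\infty$, which is a complete metrizable space containing $g_0$. Let $\mathcal O_j\subset\cG$ consist of the metrics that have a pair $\phi_j,\psi_j$ as in the theorem.

The inequality in the theorem is an open condition on the metric and the pair, because $\Pi_\Theta$ projects onto a closed spectral interval. Simple eigenvalues and their eigenfunctions depend continuously on the metric, so $\mathcal O_j$ is open. By Lemmas \ref{lem:real} and \ref{lem:simple}, every $g\in\cG_0$ is a limit of metrics in $\mathcal O_j$. By Baire's theorem, $\bigcap_j\mathcal O_j$ is dense in $\cG$.
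\end{proof}

\section{Examples of Singular Profiles}\label{examples}

We prove Lemma \ref{lem:profile} by modifying $U_0$ near $\Sigma$. Let $e$ be a unit vector in the $z_1$-plane orthogonal to $z_1$, and put $D=1-|z_1|^2+|z_2|^2\asymp\dist(\cdot,\Gamma_1)^2$. On the round sphere,
\[
\nabla^2U_0(e,e)=\delta D,\qquad|\nabla U_0|^2\le2\delta^2D,\qquad|\nabla^2U_0|_{\rm op}\le2\delta .
\]
For $\delta\le1/4$ it follows that $\cM(U_0,e)\ge\delta D/2$. Also $U_0-\delta/2-\log|z_1|\ge(1-|z_1|^2)/4$. So (U1)--(U3) hold wherever we leave $U_0$ unchanged. The last inequality of (U1) survives any uniformly small change near $\Sigma$. In each example, $r$ denotes a function comparable to $\dist(\cdot,\Sigma)$.

\subsection{A cone in dimension four and higher}

Write $(|z_1|,|z_2|)=(s,t)=r(\cos\theta,\sin\theta)$ and let $\Sigma=\{r=0\}$. We first construct a function $f=r^\alpha h(\theta)$ on the flat space $\C^2$, with $3/4<\alpha<1$. It will be smooth off the origin, odd under $\iota$, and positive on the $z_1$-plane, and it will satisfy
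\begin{equation}\label{cone}
\nabla f\ne0,\qquad f_{ee}>0,\qquad f_{\nu\nu}+f_{ee}>0,\qquad\text{where }\nu=\nabla f/|\nabla f| .
\end{equation}
Here $f_{ee}=f_s/s$, extended by continuity to $s=0$. These are strict inequalities on the compact unit sphere, so it is enough to achieve them for $\alpha=1$.

For small $\varepsilon>0$ let $m(\omega)=1-\varepsilon\cos4\omega$. Define $h$ parametrically by
\[
\theta(\omega)=\int_0^\omega(1-m\cos^2),\qquad R(\omega)=\exp\int_0^\omega m\sin\cos,\qquad h(\theta(\omega))=R(\omega)\cos\omega .
\]
We have $\dot\theta=\sin^2\omega+\varepsilon\cos^2\omega\cos4\omega>0$. The function $\theta$ is odd and $R$ is even. Since $\int_0^\pi\cos^2\omega\cos4\omega\,d\omega=0$, we have $\theta(\pi-\omega)=\pi/2-\theta(\omega)$, and also $R(\pi-\omega)=R(\omega)$. So $h$ is smooth and even, $h(\pi/2-\theta)=-h(\theta)$, and $h(0)=1$. This gives the required smoothness, symmetry and sign.

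Differentiation gives $h'=-R\sin\omega$ and $h+h''=-Rm\cos\omega/\dot\theta$. At $r=1$ we find $|\nabla f|=R$ and
\[
f_{ee}=\frac{R\cos(\omega-\theta)}{\cos\theta},\qquad f_{\nu\nu}=(h+h'')\sin^2\omega .
\]
As $\omega$ runs from $0$ to $\pi$, both $\theta$ and $\omega-\theta$ increase from $0$ to $\pi/2$. So $f_{ee}>0$, with limit $(1-\varepsilon)/\varepsilon$ at $\omega=\pi$. For $\omega\ge\pi/2$ we have $f_{\nu\nu}\ge0$. For $\omega\le\pi/2$ we use
\[
f_{\nu\nu}+f_{ee}=\frac R{\dot\theta}\big(\varepsilon\cos4\omega\cos\omega+\dot\theta\sin\omega\tan\theta\big).
\]
On $[0,\pi/10]$ the first term in the bracket is positive and the second is nonnegative. On $[\pi/10,\pi/2]$ the second is bounded below by a positive constant as $\varepsilon\to0$. This proves \eqref{cone}.

On $S^d$, put
\[
U=\delta F,\qquad F=\tfrac12(s^2-t^2)+a\chi(r)f,
\]
where $\chi$ is a cutoff equal to $1$ for $r\le r_1$ and to $0$ for $r\ge2r_1$. The spherical Hessian of $f$ differs from the flat one by $O(r^\alpha)$, so $\nabla^2f(e,e)\ge cr^{\alpha-2}$ for $r\le r_1$ if $r_1$ is small. Choose $a>0$ so small that $\nabla^2F(e,e)\ge c$ for all $r\le2r_1$. We have
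\[
\cM(U,e)=\delta\,\nabla^2F(e,e)+\delta^3\big(\nabla^2F(\nabla F,\nabla F)+|\nabla F|^2\nabla^2F(e,e)\big).
\]
As $r\to0$, the term $af$ dominates the first two derivatives of $F$. By \eqref{cone}, the last bracket is therefore positive on a punctured neighborhood of $\Sigma$. It is bounded elsewhere. So (U3) holds for small $\delta$. The remaining properties, with $\beta=1-\alpha$, follow from homogeneity, from $U\circ\iota=-U$ and from $h(0)=1$.

\subsection{A logarithmic singularity in dimension three}

Take $\delta=1/4$. On $S^3$ use coordinates $(t,x,y)$ given by
\[
z_1=\cos(\pi/4-t)e^{i\sqrt2x},\qquad z_2=\sin(\pi/4-t)e^{i\sqrt2y},
\]
and let $\Sigma$ be their origin. Then $\iota(t,x,y)=(-t,y,x)$, $U_0=\frac\delta2\sin2t$, and
\[
g_0=dt^2+(1+\sin2t)dx^2+(1-\sin2t)dy^2 .
\]
Put $r^2=t^2+x^2+y^2$. For a parameter $\kappa\in[1,20]$, let
\[
\cL=\partial_t^2+\kappa\partial_x^2,\qquad\cT f=\cL(f\log r)-(\log r)\cL f,\qquad q=(t^2+\kappa x^2)/r^4 .
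\]
For radial $F$, writing $\dot F=r\partial_rF$, we have
\begin{equation}\label{leib}
\cL(Ff)=F\,\cL f+\dot F\,\cT f+\ddot F\,qf .
\end{equation}

We need two functions $f_1,f_2$ on the half-space $x\ge0$, homogeneous of degree one, smooth off the origin and in $\kappa$, and vanishing on the $t$-axis. They should satisfy
\begin{equation}\label{corr}
\cL(f_1-t\log r)\ge\frac{y^2}{r^3},\qquad\cT f_1+\cL f_2-qt\ge\frac1r,\qquad\partial_xf_1\ge1,\qquad f_1(0,1,0)\ge1 .
\end{equation}
Let $w=t+ix/\sqrt\kappa$ and $\rho^2=|w|^2+y^2$. Let $\chi_0$ be a smooth function of $y/r$ that equals $1$ near $0$ and vanishes near $\pm1$. With $0\le\arg w\le\pi$, set
\[
f_1=\chi_0\cdot\big(t\log r-\re(w\log w)\big)+\frac{B_1y^2}{2x+r}+B_3x,\qquad f_2=\frac{B_2x^2}r+B_3x\log\frac\rho r .
\]
Without the $B_1$ term, $\cL(f_1-t\log r)$ vanishes near the plane $y=0$, so it is $O(y^2/r^3)$. Since
\[
\cL(2x+r)^{-1}\ge\big(8\kappa-3(1+\kappa)\big)(2x+r)^{-3},
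\]
a large $B_1$ gives the first inequality in \eqref{corr}. In the second inequality, the terms containing $B_2$ and $B_3$ contribute
\[
B_2\cL(x^2/r)+B_3\cL(x\log\rho)\ge B_2\Big(\frac2r-\frac{Cx}{r^2}\Big)+\frac{2B_3x}{r^2},
\]
and the others are $O(1/r)$. So \eqref{corr} holds if we choose $B_2$ large and then $B_3$ large. Finally choose $B$ such that $|f_1|+|f_2|\le\frac B2(x+|y|)$.

Next we take a large $L$, and then $m_0>0$ with $L^2m_0$ small. Until (U3) has been verified, implied constants are independent of $L$ and $m_0$. With $r_0=\sqrt{m_0}$, define for $r\le2r_0$
\[
m=\frac{m_0}{1+Lm_0\log(r_0/r)},\qquad P=\delta\Big(\frac{m_0}m\Big)^{1/L},\qquad\kappa=1+P^{-2}.
\]
Then $\dot m=Lm^2$ and $\dot P=-mP$, while $\dot\kappa$, $\ddot\kappa$ and $r^2$ are $O(m)$. Let $0\le\chi\le1$ be a cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The profile is
\[
U=U_0+\chi(r/r_0)\Big[(P-\delta)t+Pm\Big(f_1+Lmf_2-B\sqrt{y^2+m^2r^2}\Big)\Big],
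\]
where $f_1,f_2$ are evaluated at $(t,|x|,y)$ with parameter $\kappa(r)$.

The terms $U_0$ and $(P-\delta)t$ are odd under $\iota$. So the choice of $B$ gives $U+U\circ\iota\le0$, and (U1) follows. For $x\ge0$ and $r\le2r_0$, differentiation gives
\begin{equation}\label{ders}
U_t=P(1+O(m)),\qquad U_x,U_y=O(Pm),\qquad U_{yy}=O(P/r).
\end{equation}
All other second derivatives are $O(Pm/r)$, and third derivatives are $O(r^{-3})$. The function $U$ is even in $x$, and by \eqref{corr} its right derivative in $x$ is nonnegative at $x=0$. Hence, for $x<0$, it lies above a smooth extension of its restriction to $x\ge0$, up to $O(r^{-3}|x|^3)$. This gives \eqref{touch} across the crease.

To verify (U3) for $x\ge0$, let $e$ be the unit vector along $U_t\partial_x-U_x\partial_t$. Its angle with the $z_1$-plane is $O(m)$. We have $\nabla^2U(\partial_t,\partial_t)=U_{tt}$ and $\nabla^2U(\partial_x,\partial_x)=U_{xx}+U_t\cos2t$. The large entry $U_{yy}$ enters $\cM$ only with the factor $U_y^2$. So \eqref{ders} gives
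\begin{equation}\label{marg}
P^{-2}\cM(U,e)=\cL U+\kappa P+O\big(Pm^2/r+P(m+r)\big),
\end{equation}
where the coefficient $\kappa$ of $\cL$ is frozen at the point considered.

For $r_0\le r\le2r_0$ we have $\cL U=O(P\sqrt{m_0})$, so the right side is at least $P/2$. For $r\le r_0$, formula \eqref{leib} gives
\[
\cL U=Pm\,\cL(f_1-t\log r)+LPm^2(\cT f_1+\cL f_2-qt)+O\Big(r+\frac{Pm^2}r+\frac{LPm^2|y|}{r^2}\Big).
\]
The error includes the derivatives that fall on $\kappa(r)$. It also includes the whole square root term, because the derivatives of $\sqrt{y^2+m^2r^2}$ in $(t,x)$ of orders one and two are $O(m)$ and $O(m/r)$. Now
\[
\frac{CLPm^2|y|}{r^2}\le\frac{Pmy^2}{r^3}+\frac{C^2L^2Pm^3}r .
\]
So \eqref{corr} yields $\cL U\ge(L-C)Pm^2/r-Cr$. For large $L$ and then small $m_0$, the right side of \eqref{marg} is again at least $P/2$. This proves (U3) for $x\ge0$, and reflection in $x$ gives the other half.

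With $L$ and $m_0$ now fixed, $P\asymp(\log(10/r))^{1/L}$ and $m\asymp1/\log(1/r)$. Thus \eqref{ders} and the bounds after it give (U2) with $\beta=1/L$. Near the origin, $U\ge Pr/2$ on the positive $t$-axis, and $U\ge Pmr/2$ on both halves of the $x$-axis. This is (U4), and Lemma \ref{lem:profile} is proved.

\section{Conclusions}

The low frequency principle \eqref{conj} holds on every smooth closed surface and can fail in every higher dimension, where the bound $O(\Lambda^2)$ takes its place. The products in the counterexamples are exponentially smaller than their factors. They therefore do not contradict estimates with an additive error, and they do not show that reference set MMD is inaccurate. They show that for $d\ge3$ the uniform relative bound behind that method is not a consequence of smoothness alone.

Three questions remain open here. For $d\ge4$ the optimal exponent is greater than $1$ and at most $2$, and we do not know its value. For $d=3$ we do not know whether the loss can be a power of $\Lambda$. Finally, our results concern the continuum operator, and it would be useful to have a version of Theorem \ref{thm:surf} for graphs sampled from a surface.

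\begin{thebibliography}{99}

\bibitem{cw} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.

\bibitem{cp} P. Charron and F. Pagano. On the concentration of the Fourier coefficients for products of Laplace--Beltrami eigenfunctions on real-analytic manifolds. arXiv:2403.18663, 2024.

\bibitem{clo} A. Cloninger. Bounding the error from reference set kernel maximum mean discrepancy. arXiv:1812.04594, 2018.

\bibitem{cs} A. Cloninger and S. Steinerberger. On the dual geometry of Laplacian eigenfunctions. \emph{Exp. Math.} 30, 2021.

\bibitem{df} H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.} 93, 1988.

\bibitem{gl} N. Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. \emph{Indiana Univ. Math. J.} 35, 1986.

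\bibitem{gs} J. Greilhuber and R. Speciel. Inferring geometric structure from eigenfunction triple products. arXiv:2611.03619, 2026.

\bibitem{ho} L. H\"ormander. \emph{Linear Partial Differential Operators}, Chapters VI and VIII. Springer, 1963.

\bibitem{il} H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83, 1990.

\bibitem{lss} J. Lu, C. D. Sogge and S. Steinerberger. Approximating pointwise products of Laplacian eigenfunctions. \emph{J. Funct. Anal.} 277, 2019.

\bibitem{oa1} OpenAI. Sharp nodal length on smooth surfaces. Preprint, github.com/openai/math, 2026.

\bibitem{oa2} OpenAI. Smooth counterexamples to Yau's nodal upper bound in dimensions three and four. Preprint, github.com/openai/math, 2026.

\bibitem{saf} M. V. Safonov. Unimprovability of estimates of H\"older constants for solutions of linear elliptic equations with measurable coefficients. \emph{Mat. Sb.} 132, 1987.

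\bibitem{sa} P. Sarnak. Integrals of products of eigenfunctions. \emph{Int. Math. Res. Not.}, 1994.

\bibitem{st} S. Steinerberger. On the spectral resolution of products of Laplacian eigenfunctions. arXiv:1711.09826, 2017.

\bibitem{uh} K. Uhlenbeck. Generic properties of eigenfunctions. \emph{Amer. J. Math.} 98, 1976.

\bibitem{wy} E. L. Wyman. Triangles and triple products of Laplace eigenfunctions. arXiv:2103.03336, 2021.

\bibitem{wxz} E. L. Wyman, Y. Xi and Y. Zhang. Polygons and multi-product of eigenfunctions. arXiv:2602.04664, 2026.

\bibitem{ze} S. Zelditch. Pluri-potential theory on Grauert tubes of real analytic Riemannian manifolds, I. \emph{Proc. Sympos. Pure Math.} 84, 2012.

\end{thebibliography}

\end{document}
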